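\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\bf The optimal limited quarantine in a SIR model without running cost is unique for every post-intervention reproduction number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a SIR epidemic whose reproduction number is chosen between a strict level $\sigma_1$ and a mild level $\sigma_2$ during a period $[0,T]$, under an integral bound that limits the strict quarantine, and equals $\sigma_0$ afterwards. For all $0\le\sigma_1<\sigma_2$ and all $\sigma_0\ge0$, we prove that exactly one control maximizes the final susceptible fraction. It is the only control that satisfies the first order conditions, and we determine its switching times. This removes the assumptions $\sigma_2=\sigma_0$ and $\sigma_1<1$ from the main theorem of Balderrama, Peressutti, Pinasco, S\'anchez de la Vega and Vazquez. The result includes the case $\sigma_0=0$, in which transmission stops at time $T$, and it extends to unequal susceptibilities. In the homogeneous model we also allow a linear running cost with weight $\kappa$. If $\sigma_0\ge\sigma_1$, the same conclusions hold for $\kappa$ below an explicit positive threshold. For any $\sigma_0\ge 0$, the optimal control is unique for all but finitely many $\kappa$, and exceptional weights can occur.
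\end{abstract}

\section{Introduction}

The response to an epidemic often involves three levels of transmission. Mild restrictions stay in force for a long period, a strict quarantine is available for a part of that period, and at its end the conditions change again. Transmission may then rise because the restrictions are lifted, or fall because a vaccine or a treatment has arrived.

We study this situation in the SIR model of Kermack and McKendrick \cite{KM}, using the formulation of Balderrama, Peressutti, Pinasco, S\'anchez de la Vega and Vazquez \cite{BPPSV}. The reproduction number lies in $[\sigma_1,\sigma_2]$ up to time $T$ and equals $\sigma_0$ afterwards. An integral constraint allows at most the effort of a strict quarantine of length $\tau$. The objective is the final susceptible fraction, less a linear cost of the restrictions with weight $\kappa\ge0$. Three questions arise:
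\begin{enumerate}
\item Should the strict quarantine be applied in one piece?
\item Is the best schedule unique, and how are its dates found?
\item What changes when the restrictions have a cost?
\end{enumerate}

The first question is well understood. For $\sigma_2=\sigma_0$ and no integral constraint, Ketcheson \cite{Ket} (for $\sigma_1=0$) and Bliman, Duprez, Privat and Vauchelet \cite{BDPV} showed that the optimum is a single lock-down ending at $T$. Without a deadline, and again with two levels, a single lock-down is optimal among quarantines of given total length (Feng, Iyer and Li \cite{FIL}) and under an integral constraint (Britton and Leskel\"a \cite{BL}, Bliman et al.\ \cite{B26}). Kruse and Strack \cite{KS} gave conditions for single-peaked policies in a model with running costs. For three levels $\sigma_1<\sigma_2\le\sigma_0$, the single lock-down structure is Theorem 1 of \cite{BPPSV}. Theorem numbers and comments on that work refer to its preprint of July 2021.

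On the second question, Bliman and Duprez \cite{BD} proved that a lock-down of prescribed length has a unique best starting time when there are two levels and no deadline. The main result of \cite{BPPSV}, Theorem 2, treats the deadline and the integral constraint together. It gives uniqueness and a rule with four cases, assuming
\[
\sigma_2=\sigma_0,\qquad \sigma_1<1,\qquad \kappa=0 .
\]
The later extension to a bound on the infected fraction \cite{BPSV} also has two levels. For $\sigma_1<1$ and $\sigma_2\le\sigma_0$, Theorem 3 of \cite{BPPSV} states a similar rule under the hypothesis that prolonging any lock-down increases the objective. That statement is tested numerically there, but no proof is given.

The difficulty with three levels is that the mild phase after the lock-down matters. When $\sigma_2=\sigma_0$, the outcome is settled as soon as the lock-down ends. Otherwise it depends on how much of the next wave takes place before $T$, and a lock-down can even be harmful.

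Our main result, Theorem \ref{th:main}, answers the second question for $\kappa=0$, all $0\le\sigma_1<\sigma_2$ and all $\sigma_0\ge0$, with no further hypothesis. Exactly one control satisfies the first order conditions, so the optimum is unique and the control problem has no other local maximum. For $\sigma_0\le\sigma_2$ the rule of \cite{BPPSV} remains valid. This range includes $\sigma_0=0$, which is the problem of minimizing the number of infections up to a fixed date. For $\sigma_0>\sigma_2$ the rule needs an additional sign test, and we show that it is false without it. The main new step is Lemma \ref{le:cross}, which compares the effect of a delay on the last mild phase with its effect on the lock-down itself.

The third question is the subject of Theorem \ref{th:cost}. For $\sigma_0\ge\sigma_1$ the rule holds when $\kappa$ is below a positive threshold $\kappa_*$. In particular, we obtain a proof of Theorem 3 of \cite{BPPSV} under weaker hypotheses. For arbitrary $\sigma_0$ and $\kappa$ the problem reduces to the choice of a length, and uniqueness fails for at most finitely many $\kappa$.

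Section \ref{se:model} describes the model and Section \ref{se:bb} the form of the extremals. Theorem \ref{th:main} and its extension to unequal susceptibilities are in Section \ref{se:char}, and Theorem \ref{th:cost} is in Section \ref{se:cost}. Section \ref{se:ex} contains two examples and Section \ref{se:concl} our conclusions. The derivatives used in the proofs are computed in the Supplement.

\section{Description of the model}\label{se:model}

We take the mean infectious period as the unit of time. A recovery rate $\gamma\neq1$ is covered by replacing $T,\tau,\kappa$ with $\gamma T,\gamma\tau,\kappa/\gamma$. The susceptible and infected fractions satisfy
\begin{equation}\label{eq:sir}
x'=-\sigma xy,\qquad y'=(\sigma x-1)y,\qquad (x,y)(0)=(x_0,y_0),
\end{equation}
where $x_0,y_0>0$ and $x_0+y_0\le1$. A prime on a function of time denotes its derivative with respect to the time $s$. Throughout the paper,
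\[
0\le\sigma_1<\sigma_2,\qquad \sigma_0\ge0,\qquad 0<\tau<T,\qquad \kappa\ge0,\qquad \delta:=\sigma_2-\sigma_1 .
\]
A measurable control $\sigma:[0,T]\to[\sigma_1,\sigma_2]$ is \emph{admissible} if
\begin{equation}\label{eq:budget}
\int_0^T(\sigma_2-\sigma)\,ds\le\delta\tau .
\end{equation}
Controls that agree almost everywhere are identified. We set $\sigma=\sigma_0$ after $T$ and maximize
\[
J(\sigma)=x_\infty+\kappa\int_0^T\sigma\,ds,\qquad x_\infty=\lim_{s\to\infty}x(s).
\]

As in \cite{Ket,BDPV}, a first integral reduces the problem to $[0,T]$. The function $\ln x-\sigma_0(x+y)$ is constant after $T$. Moreover $y\to0$ and $\sigma_0x_\infty<1$. Hence
\begin{equation}\label{eq:Phi}
x_\infty=G(\Phi),\qquad \Phi:=\ln x(T)-\sigma_0\big(x(T)+y(T)\big),
\end{equation}
where $G$ is the inverse of $x\mapsto\ln x-\sigma_0x$ on $\{x>0:\sigma_0x<1\}$. We abbreviate $G'(\Phi)$ to $G'$. With $p=1-\sigma_0x_\infty\in(0,1]$, we have
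\begin{equation}\label{eq:G}
G'=\frac{x_\infty}{p}>0,\qquad G''=\frac{G'}{p^2},\qquad \frac{dp}{d\Phi}=-\frac{1-p}{p}.
\end{equation}

\begin{proposition}\label{pr:exist}
An optimal control exists.
\end{proposition}

\begin{proof}
The admissible set is weak-$*$ sequentially compact in $L^\infty(0,T)$. The trajectories are uniformly bounded and uniformly Lipschitz, and \eqref{eq:sir} is affine in $\sigma$. So weak-$*$ convergence of controls implies uniform convergence of trajectories, and hence convergence of $J$.
\end{proof}

\section{Every extremal is bang-bang}\label{se:bb}

Given an admissible control, let $(a,b)$ solve the linear system
\begin{equation}\label{eq:adj}
a'=xb-a,\qquad b'=\sigma a',\qquad a(T)=y(T),\qquad b(T)=\sigma_0y(T).
\end{equation}
This is the adjoint system in convenient coordinates. The function $a$ is $C^1$, and the vector $(a,b)$ never vanishes. Direct differentiation gives
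\begin{equation}\label{eq:uni}
\Big(\frac{a'}{xy}\Big)'=-\frac{\sigma a}{x}.
\end{equation}
On an interval where $\sigma$ is constant, $b-\sigma a$ is constant and
\begin{equation}\label{eq:arc}
\Big(\frac ay\Big)'=(b-\sigma a)\frac xy,\qquad \Big(\frac by\Big)'=\frac{b-\sigma a}{y}.
\end{equation}

The derivative of $J$ in a bounded direction $\omega$ is $\int_0^T(\kappa-G'a)\omega\,ds$ (see the Supplement). Thus $a(s)$ measures the benefit of a restriction at time $s$. We call an admissible $\sigma$ an \emph{extremal} if this derivative is nonpositive for $\omega=\tilde\sigma-\sigma$ and every admissible $\tilde\sigma$. The admissible set is convex, so every local maximizer, in any $L^q$ norm, is an extremal.

The control $\sigma_2$ satisfies \eqref{eq:budget} strictly. By the Lagrange multiplier rule, each extremal therefore has a number $\mu\ge\kappa/G'$ such that
\begin{equation}\label{eq:pmp}
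\sigma=\sigma_1\ \text{ a.e. on }\{a>\mu\},\qquad \sigma=\sigma_2\ \text{ a.e. on }\{a<\mu\},
\end{equation}
and $\mu=\kappa/G'$ if the inequality \eqref{eq:budget} is strict. These are the conditions of Pontryagin's principle.

Let
\[
R=\{(t,\eta):0\le\eta\le\tau,\ 0\le t\le T-\eta\},
\]
and let $\sigma_{t,\eta}$ be the control equal to $\sigma_1$ on $[t,t+\eta]$ and to $\sigma_2$ on the rest of $[0,T]$. The next lemma extends Theorem 1 of \cite{BPPSV} to our range of parameters. The use of the constant Hamiltonian comes from that paper.

\begin{lemma}\label{le:bb}
Every extremal equals $\sigma_{t,\eta}$ for some $(t,\eta)\in R$. If $\eta>0$, then $[t,t+\eta]=\{a\ge\mu\}$. If $\eta=0$, then $a\le\mu$ on $[0,T]$.
\end{lemma}

\begin{proof}
Since $a'=0$ a.e.\ on $\{a=\mu\}$, equations \eqref{eq:adj} and \eqref{eq:pmp} show that
\[
H=b-\sigma_2a+\delta\max(a-\mu,0)
\]
is constant. At a zero of $a$ we have $H=b\ne0$ and $a'=xH$. All zeros of $a$ are thus simple and crossed in the same direction, so there is at most one. Since $a(T)>0$, the set $\{a>0\}$ is an interval ending at $T$, and $a<0$ before its left endpoint.

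On this interval $a'/(xy)$ is nonincreasing by \eqref{eq:uni}. So $a$ is first strictly increasing, then constant, then strictly decreasing, where some of the phases may be absent. It follows that $\{a\ge\mu\}$ is empty or a closed interval, and that $\{a=\mu\}$ is either finite or the constant phase. If that phase has positive length, then \eqref{eq:uni} gives $\sigma=0$ a.e.\ on it, which forces $\sigma=\sigma_1=0$ there. In all cases $\sigma=\sigma_1$ a.e.\ on $\{a\ge\mu\}$. The lemma now follows from \eqref{eq:pmp} and \eqref{eq:budget}.
\end{proof}

\section{Characterization of the optimal control}\label{se:char}

Consider the control $\sigma_{t,\eta}$, and put $t_1=t$ and $t_2=t+\eta$. For $i=1,2$ we write $x_i,y_i,a_i,b_i$ for the values of $x,y,a,b$ at $t_i$. These values and $\Phi$ are obtained by composing analytic flows, so they are analytic in $(t,\eta)$ on a neighbourhood of $R$. By \eqref{eq:arc},
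\begin{equation}\label{eq:a2}
a_2=y_2\Big(1-h\int_{t_2}^T\frac xy\,ds\Big),\qquad b_2=\sigma_2a_2+h,\qquad\text{where } h=(\sigma_0-\sigma_2)\,y(T).
\end{equation}
We show in the Supplement that
\begin{equation}\label{eq:dPhi}
\frac{\partial\Phi}{\partial t}=\delta(a_2-a_1),\qquad \frac{\partial\Phi}{\partial\eta}=\delta a_2 .
\end{equation}
For $\eta>0$ define
\[
K=\int_{t_1}^{t_2}\frac{ds}{y},\qquad m=\frac1K\int_{t_1}^{t_2}\frac xy\,ds .
\]
Thus $m\in[x_2,x_1]$ is a weighted mean of $x$ over the lock-down. Integrating $(1/y)'$ and $(a/y)'$ over $[t_1,t_2]$ gives
\begin{equation}\label{eq:K}
\frac1{y_2}-\frac1{y_1}=(1-\sigma_1m)K,\qquad \frac{a_2}{y_2}-\frac{a_1}{y_1}=(b_2-\sigma_1a_2)mK,
\end{equation}
and therefore
\begin{equation}\label{eq:diff}
a_2-a_1=y_1K\,(mb_2-a_2).
\end{equation}

We say that $(t,\eta)\in R$ is \emph{late} if $\eta>0$ and $0<a_2\le a_1$. By \eqref{eq:dPhi}, this means that, to first order, prolonging the lock-down increases $x_\infty$ and delaying it does not.

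\begin{lemma}\label{le:tail}
If $(t,\eta)$ is late, then $a$ and $b$ are nonincreasing on $[t_2,T]$. In particular $a_2\ge y(T)$, and $0\le b\le b_2$ on $[t_2,T]$.
\end{lemma}

\begin{proof}
On $[t_2,T]$ the function $a/y$ is monotone by \eqref{eq:arc} and positive at both ends, so $a>0$. Next, $a'(t_2)=x_2b_2-a_2\le0$. This is clear if $b_2\le0$, and otherwise it follows from $x_2\le m$ and \eqref{eq:diff}. By \eqref{eq:uni} we get $a'\le0$ on $[t_2,T]$, and then $b'=\sigma_2a'\le0$. The bounds follow from the values at $T$.
\end{proof}

In what follows a dot denotes the derivative with respect to the starting time $t$.

\begin{lemma}\label{le:cross}
Fix $\eta\in(0,\tau]$. If $a_1=a_2>0$ at some $t\in[0,T-\eta]$, then $\dot a_1-\dot a_2>0$ at that point.
\end{lemma}

\begin{proof}
By \eqref{eq:diff} we have $mb_2=a_2>0$ at the given point. Near it, put $\theta=a_2/b_2$, so that $a_1-a_2=y_1Kb_2(\theta-m)$. It suffices to prove $\dot\theta>\dot m$. The Supplement establishes the following two identities at a point where $\theta=m$:
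\begin{align}
\dot\theta&=(\sigma_2m-1)(m-x_2)+\frac{\delta y_1y_2^2K}{b_2^3}\;h\int_{t_2}^T\frac{xb^2}{y}\,ds,\label{eq:thetadot}\\
\dot m&=(\sigma_2m-1)(m-x_2)-\frac{x_1-x_2}{Ky_1}-\frac{\delta y_1}{K}\,M,\label{eq:mdot}
\end{align}
where
\begin{align}
M&=mK+2\int_{t_1}^{t_2}\frac{(x-m)^2}{y^2}\,ds+mC,\label{eq:M}\\
C&=2\int_{t_1}^{t_2}\frac{x-m}{y^2}\,ds+K(m-x_2)\Big(\frac1{y_1}+\frac1{y_2}\Big).\nonumber
\end{align}

\emph{Step 1: the last mild phase.} The pair $(t,\eta)$ is late, so Lemma \ref{le:tail} applies. If $h<0$, we use $(b/y)'=h/y$ to obtain
\[
-h\int_{t_2}^T\frac{xb^2}{y}\,ds\le x_2b_2^2\int_{t_2}^T\frac{-h}{y}\,ds=x_2b_2^2\Big(\frac{b_2}{y_2}-\sigma_0\Big)\le\frac{x_2b_2^3}{y_2}.
\]
If $h\ge0$, the inequality between the first and last expressions is trivial. In both cases
\begin{equation}\label{eq:step1}
\dot\theta\ge(\sigma_2m-1)(m-x_2)-\delta x_2y_1y_2K .
\end{equation}

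\emph{Step 2: the lock-down.} Parametrize $[t_1,t_2]$ by $\xi\in[0,K]$, with $d\xi=ds/y$, and put $f=1/y$. Then
\[
\frac{df}{d\xi}=1-\sigma_1x,\qquad \frac{dx}{d\xi}=-\frac{\sigma_1x}{f^2}.
\]
So $f$ is convex, and it lies below the affine function $\ell$ that has the same values at $0$ and $K$. By \eqref{eq:K} the slope of $\ell$ is $1-\sigma_1m$. Hence $\ell-f=\sigma_1N$, where $N(\xi)=\int_0^\xi(x-m)$ vanishes at $0$ and at $K$. Consequently
\[
\int_0^K(x-m)(\ell-f)\,d\xi=\frac{\sigma_1}{2}\big[N^2\big]_0^K=0 .
\]
Since $2\int_0^K\ell\,d\xi=K(1/y_1+1/y_2)$, it follows that
\[
C=2\int_0^K(x-m)\,\ell\,d\xi+2(m-x_2)\int_0^K\ell\,d\xi=2\int_0^K(x-x_2)\,\ell\,d\xi .
\]
Using $f\le\ell$ and $\ell(K)=1/y_2$, we also have
\[
x(\xi)-x_2=\int_\xi^K\frac{\sigma_1x}{f^2}\ge\sigma_1x_2\int_\xi^K\frac1{\ell^2}=\sigma_1x_2y_2\,\frac{K-\xi}{\ell(\xi)} .
\]
Thus $C\ge\sigma_1x_2y_2K^2$. Now $m\ge x_2$, and $\sigma_1mK=K-1/y_2+1/y_1$ by \eqref{eq:K}. Therefore
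\begin{equation}\label{eq:step2}
M\ge x_2K+x_2y_2K\,(\sigma_1mK)=x_2y_2K^2+\frac{x_2y_2K}{y_1}.
\end{equation}
Combining \eqref{eq:mdot}, \eqref{eq:step1} and \eqref{eq:step2}, we conclude that $\dot\theta-\dot m\ge\delta x_2y_2>0$.
\end{proof}

\begin{lemma}\label{le:late}
The set of $t\in[0,T-\tau]$ such that $(t,\tau)$ is late is either empty or an interval $[\bar t,T-\tau]$. In the second case $a_1>a_2$ for $t>\bar t$, and $a_1=a_2$ at $\bar t$ if $\bar t>0$.
\end{lemma}

\begin{proof}
Let $D(t)=\min(a_2,a_1-a_2)$, evaluated at $(t,\tau)$. If $a_2=0$, then \eqref{eq:a2} gives $b_2=h>0$, and so $D<0$ by \eqref{eq:diff}. Hence the set in question is $\{D\ge0\}$, and the zeros of $D$ are the points where $a_1=a_2>0$. Near such a point $D=a_1-a_2$, which has positive derivative there by Lemma \ref{le:cross}. A continuous function with this property has at most one zero, and is negative before it and positive after it.
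\end{proof}

We next consider lock-downs that end at $T$. For $t\in[T-\tau,T]$ and $\eta=T-t$, equation \eqref{eq:arc} gives
\begin{equation}\label{eq:edge}
a_2=y(T),\qquad a_1=y_1\big(1-(\sigma_0-\sigma_1)A\big),\qquad\text{where } A(t)=y(T)\int_t^T\frac xy\,ds .
\end{equation}
We put $\Gamma(t)=G'a_1$, evaluated at $(t,T-t)$. The monotonicity of $A$ used in the next proof was observed in \cite{BPPSV}.

\begin{lemma}\label{le:edge}
The function $\Gamma$ is positive at $T$ and has at most one zero in $[T-\tau,T]$. If it has a zero, it is negative before it and positive after it.
\end{lemma}

\begin{proof}
We have $A\ge0$ and $A(T)=0$, and $\dot A<0$ by \eqref{eq:Adot} in the Supplement. So $a_1/y_1$ increases strictly to $1$ if $\sigma_0>\sigma_1$, and is at least $1$ otherwise.
\end{proof}

To state the results we use the functions $w$ and $\alpha$ of \cite{BPPSV}. For $t\in[0,T]$ let $\eta(t)=\min(\tau,T-t)$, and evaluate all quantities along the trajectory of $\sigma_{t,\eta(t)}$. In particular, $a_2(t)$ is given explicitly by \eqref{eq:a2}. In our notation,
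\[
w(t)=\frac1{y(T)}\int_{t_1}^{t_2}\frac{b_2x-a_2}{y}\,ds,\qquad \alpha(t)=\frac1{y_1}\Big(1-\frac{\kappa}{G'\,y(T)}\Big).
\]
For $t\ge T-\tau$ the first formula reads $w(t)=\int_t^T(\sigma_0x-1)/y\,ds$. From \eqref{eq:diff} and \eqref{eq:edge} we get
\begin{equation}\label{eq:w}
a_2-a_1=y_1y(T)\,w\ \text{ on }[0,T],\qquad \Gamma-\kappa=G'y_1y(T)\,(\alpha-w)\ \text{ on }[T-\tau,T].
\end{equation}

\subsection{Case $\kappa=0$}

\begin{theorem}\label{th:main}
Let $0\le\sigma_1<\sigma_2$, $\sigma_0\ge0$ and $\kappa=0$. There is exactly one extremal, and it is the unique optimal control. It equals $\sigma_1$ on $[t^*,t^*+\eta^*]$ and $\sigma_2$ on the rest of $[0,T]$, where exactly one of the following cases applies.
\begin{enumerate}
\item If $w(0)\le0$ and $a_2(0)>0$, then $t^*=0$ and $\eta^*=\tau$.
\item If case 1 does not apply and $w(T-\tau)\le0$, then $\eta^*=\tau$ and $t^*$ is the only $t\in(0,T-\tau]$ with $w(t)=0$ and $a_2(t)>0$. It is the largest zero of $w$ in $[0,T-\tau]$.
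\item If $0<w(T-\tau)\le\alpha(T-\tau)$, then $t^*=T-\tau$ and $\eta^*=\tau$.
\item If $w(T-\tau)>\alpha(T-\tau)$, then $t^*$ is the only solution of $w(t)=\alpha(t)$ in $(T-\tau,T)$, and $\eta^*=T-t^*$.
\end{enumerate}
When $\sigma_0\le\sigma_2$, the conditions on $a_2$ hold automatically.
\end{theorem}

\begin{proof}
We keep $\kappa$ in the notation, because the argument will be used again in Section \ref{se:cost}. It needs only the following two properties.
\begin{itemize}
\item[(P1)] $G'a_2>\kappa$ at every late pair and at the pair $(T,0)$.
\item[(P2)] $\Gamma-\kappa$ has at most one zero in $[T-\tau,T]$, and is negative before such a zero.
\end{itemize}
For $\kappa=0$, (P1) is immediate and (P2) follows from Lemma \ref{le:edge}. Note that (P1) includes $\Gamma(T)>\kappa$.

An extremal exists by Proposition \ref{pr:exist}. Take any extremal and write it as $\sigma_{t,\eta}$ using Lemma \ref{le:bb}. If $\eta=0$, then \eqref{eq:budget} is strict and $G'y(T)=G'a(T)\le G'\mu=\kappa$, contrary to (P1). So $\eta>0$ and $[t_1,t_2]=\{a\ge\mu\}$. There are three possibilities.
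\begin{itemize}
\item[(i)] $t_2<T$. Then $a_2=\mu>a(T)>0$ and $a_1\ge\mu$, with equality if $t>0$. The pair is late, so $G'\mu>\kappa$ by (P1). This forces $\eta=\tau$.
\item[(ii)] $t_2=T$ and $\eta=\tau$. Then $t=T-\tau>0$ and $a_1=\mu\le a_2$. So $w(T-\tau)\ge0$ and $\Gamma(T-\tau)\ge\kappa$.
\item[(iii)] $t_2=T$ and $\eta<\tau$. Then $t\in(T-\tau,T)$ and $\Gamma(t)=G'\mu=\kappa$.
\end{itemize}

Suppose that $w(T-\tau)\le0$. Then $(T-\tau,\tau)$ is late, so the time $\bar t$ of Lemma \ref{le:late} is defined. By (P1) we have $\Gamma(T-\tau)\ge G'a_2>\kappa$. Thus case 4 does not apply, and (P2) excludes (iii). In (i), Lemma \ref{le:late} gives $t=\bar t$. In (ii) we have $a_1=a_2$, and again $t=\bar t$. The extremal is therefore $\sigma_{\bar t,\tau}$. By \eqref{eq:w}, $\bar t=0$ exactly in case 1. Otherwise Lemma \ref{le:late} gives the description of $\bar t$ in case 2.

Suppose now that $w(T-\tau)>0$. By Lemma \ref{le:late} no pair of length $\tau$ is late, which excludes both case 1 and (i). If $w(T-\tau)\le\alpha(T-\tau)$, then $\Gamma(T-\tau)\ge\kappa$ by \eqref{eq:w}. So (P2) excludes (iii), and we obtain case 3. Otherwise $\Gamma(T-\tau)<\kappa$, which excludes (ii). Then $t$ is the only zero of $\Gamma-\kappa$, and we obtain case 4.

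Finally, if $\sigma_0\le\sigma_2$, then $h\le0$ and $a_2\ge y_2>0$ by \eqref{eq:a2}.
\end{proof}

For $\sigma_2=\sigma_0$ and $\sigma_1<1$, the four cases are those of Theorem 2 of \cite{BPPSV}.

\subsection{Case $\kappa=0$ with unequal susceptibilities}

Let $\rho$ be a positive measure of mass $x_0$ with compact support in $(0,\infty)$, describing the initial distribution of susceptibility. In terms of the cumulative force of infection $z$, put
\[
x=\int e^{-\vartheta z}\,d\rho(\vartheta),\qquad q=\int\vartheta e^{-\vartheta z}\,d\rho(\vartheta),\qquad r=\int\vartheta^2e^{-\vartheta z}\,d\rho(\vartheta),
\]
and replace \eqref{eq:sir} with $z'=\sigma y$, $y'=(\sigma q-1)y$, $z(0)=0$, $y(0)=y_0$. When $\rho$ is concentrated at $1$, this is the previous model and $x=q=r$.

\begin{proposition}
Theorem \ref{th:main} holds for this model, with $q$ in place of $x$ in the formulas for $a_2$ and $w$.
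\end{proposition}

\begin{proof}
Take $\Phi=-z(T)-\sigma_0(x(T)+y(T))$. The limit of $z$ is the largest root of $z+\sigma_0x(z)=-\Phi$, and the convex function on the left has positive slope there. So again $x_\infty=G(\Phi)$ with $G'>0$. The functions $q$ and $r$ are positive and nonincreasing in time, and $q'=-\sigma ry$. In the Supplement, keep the definition of $u$ and let $v$ be the variation of $z$, so that the variation of $q$ is $-rv$. All the other formulas used for Theorem \ref{th:main} hold with $q$ in place of $x$, except that a factor obtained by differentiating $q$ is now $r$. This has four effects.

First, \eqref{eq:uni} becomes $(a'/(qy))'=-\sigma ra/q^2$, which has the same sign and the same zeros as before. Second, the integral in \eqref{eq:thetadot} becomes $\int rb^2/y$, so the last term of \eqref{eq:step1} becomes $-\delta r_2y_1y_2K$. Third, the term $mK$ in \eqref{eq:M} becomes $\int_{t_1}^{t_2}r/y\ge r_2K$, and the equation $dq/d\xi=-\sigma_1r/f^2$ gives $C\ge\sigma_1r_2y_2K^2$. So \eqref{eq:step2} holds with $r_2$ in place of $x_2$, and $\dot\theta-\dot m\ge\delta r_2y_2>0$. Fourth, the integrand of $B_2$ in \eqref{eq:Adot} becomes $rE\beta^2$, so $\dot A$ is still negative. Lemmas \ref{le:bb}--\ref{le:edge} therefore hold, and the proof of Theorem \ref{th:main} applies.
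\end{proof}

\section{General case}\label{se:cost}

We return to \eqref{eq:sir} and allow $\kappa>0$. Define
\[
\kappa_*=\inf\big\{G'a_2:\ (t,\eta)\in R\text{ is late, or }(t,\eta)=(T,0)\big\}.
\]
This number does not depend on $\kappa$. By Lemma \ref{le:tail},
\[
\kappa_*\ge\min_{R}\frac{x_\infty\,y(T)}{1-\sigma_0x_\infty}>0 .
\]
For $\eta\in(0,\tau]$, let $\sigma^\eta$ be the control given by Theorem \ref{th:main} when $\kappa=0$ and $\tau$ is replaced with $\eta$. Let $\sigma^0\equiv\sigma_2$, and let $W(\eta)$ be the value of $x_\infty$ under $\sigma^\eta$.

\begin{lemma}\label{le:Gamma}
Let $\sigma_0\ge\sigma_1$ and $t\in[T-\tau,T)$. If $0<a_1<a_2$ at $(t,T-t)$ and $\dot\Gamma(t)=0$, then $\ddot\Gamma(t)<0$.
\end{lemma}

\begin{proof}
All derivatives are taken along $\eta=T-t$, where $\dot\Phi=-\delta a_1$ by \eqref{eq:dPhi}. Put
\[
g=\frac{\dot y_1}{y_1}=\sigma_2x_1-1,\qquad B=-\dot A,\qquad \zeta=(\sigma_0-\sigma_1)\frac{y_1}{a_1}\ge0 .
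\]
By \eqref{eq:edge} and \eqref{eq:G},
\[
\lambda:=\frac{\dot a_1}{a_1}=g+\zeta B,\qquad \dot\zeta=-\zeta^2B,\qquad \frac{\dot\Gamma}{\Gamma}=\lambda-\frac{\delta a_1}{p^2}.
\]
The Supplement shows that $B=B_1+B_2$, where $B_1=x_1y(T)/y_1$, $B_2\ge0$ and
\begin{equation}\label{eq:Bdot}
\dot B_1\le(1-\sigma_1x_1)B_1,\qquad \dot B_2\le gB_2 .
\end{equation}
Since $a_1<a_2=y(T)$ and $b_2=\sigma_0y(T)$, equation \eqref{eq:diff} gives $\sigma_0x_1\ge\sigma_0m>1$. Hence
\begin{equation}\label{eq:zB}
\zeta B_1\ge(\sigma_0-\sigma_1)x_1>1-\sigma_1x_1,\qquad\text{and so}\qquad\lambda>\delta x_1 .
\end{equation}
Write $g^+=\max(g,0)$. By \eqref{eq:Bdot} and \eqref{eq:zB}, $\zeta\dot B\le(\zeta B)^2+g^+\zeta B$. As $\dot g<0$, we obtain
\begin{equation}\label{eq:lambda}
\dot\lambda=\dot g+\zeta\dot B-(\zeta B)^2\le g^+\zeta B\le\tfrac14\lambda^2 .
\end{equation}

At the given point $\lambda=\delta a_1/p^2$. So \eqref{eq:zB} gives $p^2<a_1/x_1<\sigma_0y(T)$. On the other hand, \eqref{eq:Phi} and the inequality $\ln x-\sigma_0x\le-\ln\sigma_0-1$ give
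\[
\sigma_0y(T)\le-\ln(1-p)-p\le p^2\Big(\frac12+\frac p3+\frac{p^2}{4(1-p)}\Big).
\]
The last bracket is increasing in $p$ and equals $93/96$ at $p=5/8$. Hence $p>5/8$. By \eqref{eq:G}, at the given point $\dot p=p(1-p)\lambda$, so the derivative of $\delta a_1/p^2$ equals $(2p-1)\lambda^2$. Together with \eqref{eq:lambda}, this yields
\[
\frac{\ddot\Gamma}{\Gamma}=\dot\lambda-(2p-1)\lambda^2\le\Big(\frac54-2p\Big)\lambda^2<0 .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:cost}
Let $0\le\sigma_1<\sigma_2$, $\sigma_0\ge0$ and $\kappa>0$.
\begin{enumerate}
\item If $\sigma_0\ge\sigma_1$ and $\kappa<\kappa_*$, then all the conclusions of Theorem \ref{th:main} hold, with the function $\alpha$ that corresponds to $\kappa$.
\item In all cases, the optimal controls are exactly the controls $\sigma^\eta$ for which $\eta$ maximizes $W(\eta)-\kappa\delta\eta$ on $[0,\tau]$. For such an $\eta$, the lock-down of $\sigma^\eta$ has length $\eta$.
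\item With the other parameters fixed, the optimal control is unique for all but finitely many $\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Property (P1) holds by the definition of $\kappa_*$. For (P2) it suffices to show that $\dot\Gamma(t)>0$ whenever $\Gamma(t)=\kappa$. Suppose instead that $\Gamma(t)=\kappa$ and $\dot\Gamma(t)\le0$. Since $\Gamma(T)>\kappa$, the minimum of $\Gamma$ on $[t,T]$ is attained at some $\hat t<T$. Whether or not $\hat t=t$, we have
\[
\Gamma(\hat t)\le\kappa,\qquad\dot\Gamma(\hat t)=0,\qquad\ddot\Gamma(\hat t)\ge0 .
\]
At $\hat t$ we have $a_1>0$ by Lemma \ref{le:edge}, because $\Gamma(t)>0$. We also have $a_1<a_2$, since otherwise the pair would be late and (P1) would give $\Gamma(\hat t)>\kappa$. This contradicts Lemma \ref{le:Gamma}. So (P2) holds, and the proof of Theorem \ref{th:main} applies.

2. Let $\sigma$ be admissible and put $\eta=\delta^{-1}\int_0^T(\sigma_2-\sigma)\,ds$. By Theorem \ref{th:main},
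\[
J(\sigma)\le W(\eta)-\kappa\delta\eta+\kappa\sigma_2T,
\]
with equality only if $\sigma=\sigma^\eta$. Conversely, for every $\eta\in[0,\tau]$ the value $J(\sigma^\eta)$ is at least the right-hand side, and is strictly larger if the lock-down of $\sigma^\eta$ is shorter than $\eta$. Both assertions follow.

3. Let $Z$ be the set of $\kappa>0$ for which $W(\eta)-\kappa\delta\eta$ has more than one maximizer. If $\eta$ and $\tilde\eta$ are maximizers for weights $\kappa<\tilde\kappa$, adding the two optimality inequalities gives $\eta\ge\tilde\eta$. So the maximizers for different elements of $Z$ span intervals with disjoint nonempty interiors, and $Z$ is countable.

By item 2, $Z$ is also the set of $\kappa>0$ for which $G(\Phi(t,\eta))-\kappa\delta\eta$ has two maximizers on $R$ with different values of $\eta$. The function $G\circ\Phi$ is analytic near the compact polygon $R$. Hence $Z$ is definable in the real field with restricted analytic functions. Every subset of $\mathbb R$ definable in that structure is a finite union of points and intervals \cite{vdD}. Being countable, $Z$ is finite.
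\end{proof}

Theorem 3 of \cite{BPPSV} assumes $\sigma_1<1$, $\sigma_2\le\sigma_0$, and $\partial J/\partial\eta=\delta(G'a_2-\kappa)>0$ on all of $R$. The last condition gives $\kappa<\min_RG'a_2\le\kappa_*$ and $a_2>0$ on $R$. That statement is therefore a special case of Theorem \ref{th:main} and item 1 of Theorem \ref{th:cost}.

\section{Examples}\label{se:ex}

\subsection{Case $\sigma_0>\sigma_2$: the test on $a_2$ is needed (Theorem \ref{th:main})}

Fix $\kappa=0$, $\sigma_1=0$, $\tau>0$, $x_0<1$ and $1/x_0<\sigma_2<\sigma_0$. Apply the lock-down on $[0,\tau]$, so that $x_2=x_0$ and $y_2=y_0e^{-\tau}$. Choose $T$ to be the time at which the following mild phase reaches $x=1/\sigma_2$. As $y_0\to0$,
\[
y(T)\to x_0-\frac{1+\ln(\sigma_2x_0)}{\sigma_2}>0,
\]
so $h$ has a positive limit.

Put $c=\sigma_2x_0-1>0$ and $\varphi(x)=x/(\sigma_2x-1)$. On $[\tau,T)$ the function $y$ increases and $y-y_2\le x_0-x$. By convexity, $\varphi(x)\ge\varphi(x_0)+(y-y_2)/c^2$ there. Hence
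\[
Q:=\int_\tau^T\frac xy\,ds-\frac{\varphi(x_0)}{y_2}=\int_{y_2}^{y(T)}\frac{\varphi(x)}{y^2}\,dy-\frac{\varphi(x_0)}{y_2}\ge\frac{\ln(y(T)/y_2)-1}{c^2}-\frac{\varphi(x_0)}{y(T)},
\]
which tends to $+\infty$. By \eqref{eq:a2}, $w(0)$ has the sign of
\[
x_0b_2-a_2=c\,a_2+hx_0=c\,y_2\,(1-hQ).
\]
For small $y_0$ we thus have $w(0)<0$ and $a_2(0)<0$. So $t=0$ is a strict local maximum of $t\mapsto J(\sigma_{t,\tau})$, and yet Theorem \ref{th:main} gives $t^*>0$. The condition $w(0)\le0$ alone would select the wrong control. The hypothesis $\partial J/\partial\eta>0$ of Theorem 3 of \cite{BPPSV} fails in this example for every $\kappa\ge0$.

\subsection{Case $\kappa>0$: two optimal controls (Theorem \ref{th:cost})}

Take $\sigma_1=0$, $\sigma_0=\sigma_2=4$, $(x_0,y_0)=(1/4,1/2)$, $\tau\le1/2$ and $T=2\tau$. For a lock-down on $[0,\eta]$ with $\eta>0$ we have $m=1/4$ and $b_2=4a_2>0$. So case 1 of Theorem \ref{th:main} gives $\sigma^\eta=\sigma_{0,\eta}$, and
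\[
W(\eta)=G\big(-\ln4-1-2e^{-\eta}\big).
\]
By \eqref{eq:G}, $W'>0$ and $W''=W'\,(2e^{-\eta}/p^2-1)>0$ on $[0,\tau]$. For
\[
\kappa=\frac{W(\tau)-W(0)}{4\tau}
\]
there are therefore exactly two optimal controls: no lock-down, and a lock-down on $[0,\tau]$.

As $\tau\to0$, both this weight and $\kappa_*$ tend to $\frac12G'(-\ln4-3)$. So the threshold $\kappa_*$ in Theorem \ref{th:cost} cannot be multiplied by any constant greater than $1$.

\section{Conclusions}\label{se:concl}

Without a running cost, the limited quarantine problem has a single extremal for all $0\le\sigma_1<\sigma_2$ and $\sigma_0\ge0$. Its starting time is found from a few sign tests and at most one bisection, applied to the function $D$ of Lemma \ref{le:late} or to $\Gamma$. When transmission rises after the deadline, an early lock-down can be locally best among those of the same length without being optimal. The test on $a_2$ discards these candidates.

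With a running cost, the same description holds for $\sigma_0\ge\sigma_1$ and $\kappa<\kappa_*$. In the remaining cases we have reduced the problem to the choice of a length and shown that ties occur for only finitely many weights. We have not given a rule with finitely many cases for that length, nor a bound on the number of exceptional weights. The three-level problem with the hospital constraint of \cite{BPSV} is also left for future work.

\section{Supplement}

\paragraph{Linearization.} Perturb the control in a direction $\omega$, and let $u$ and $v$ be the variations of $-(x+y)$ and $-\ln x$. The variations of $x$ and $y$ are then $-xv$ and $xv-u$. Since $(x+y)'=-y$ and $(\ln x)'=-\sigma y$,
\begin{equation}\label{eq:lin}
u'=xv-u,\qquad v'=\sigma u'+\omega y .
\end{equation}
For $\omega=0$ this is the same system as in \eqref{eq:adj}. Differentiation gives
\begin{equation}\label{eq:wr}
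\Big(\frac{bu-av}{y}\Big)'=-a\omega .
\end{equation}
The quotient $(bu-av)/y$ vanishes at $0$. At $T$ it equals $\sigma_0u-v$, which is the variation of $\Phi$. So that variation is $-\int_0^Ta\omega\,ds$, which gives the derivative of $J$ used in Section \ref{se:bb}.

Now move a switching time of $\sigma_{t,\eta}$ at unit speed. On each arc, $(u,v)$ solves \eqref{eq:lin} with $\omega=0$. Differentiating the continuity condition for the state shows that $u$ is continuous, while $v$ jumps by $\delta y_1$ at a moving $t_1$ and by $-\delta y_2$ at a moving $t_2$. Then $(bu-av)/y$ jumps by $-\delta a_1$ and by $\delta a_2$, respectively. This proves \eqref{eq:dPhi}.

From now on $(u,v)$ is the variation with respect to $t$, and a dot on a function of $s$ is taken at fixed $s$. Thus $\dot x=-xv$ and $\dot y=u'$. On the lock-down we have $v-\sigma_1u=\delta y_1$ and $u(t_1)=0$, so \eqref{eq:arc} applied to $(u,v)$ gives
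\begin{equation}\label{eq:uv}
u=\delta y_1\,yI,\qquad v=\delta y_1\beta,\qquad\text{where } I(s)=\int_{t_1}^s\frac xy,\quad\beta=1+\sigma_1yI .
\end{equation}
If $\eta$ is fixed, then $t_2$ moves as well. Using $I(t_2)=mK$, the jump of $v$, and \eqref{eq:K}, we find
\begin{equation}\label{eq:uv2}
(u,v)(t_2+)=\delta y_1y_2K\,(m,1).
\end{equation}

\paragraph{Proof of \eqref{eq:thetadot}.} At a point where $a_2=mb_2>0$, the vector \eqref{eq:uv2} equals $\nu(a_2,b_2)$ with $\nu=\delta y_1y_2K/b_2$. The pairs $(u,v)$ and $(a,b)$ solve the same linear system on the last arc. Hence $v=\nu b$ and $\dot x=-\nu xb$ there. If $t_2=T$, we read this on the analytic continuation of the last arc with $\sigma=\sigma_2$.

Differentiating \eqref{eq:adj} on that arc gives $\dot a'=x\dot b-\dot a+\dot xb$ and $\dot b'=\sigma_2\dot a'$. As in \eqref{eq:wr}, the function $\Omega=(b\dot a-a\dot b)/y$ then satisfies
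\[
\Omega'=\frac{(b-\sigma_2a)\,\dot xb}{y}=-\nu h\,\frac{xb^2}{y}.
\]
Moreover $\Omega(T)=0$, because $b(T)=\sigma_0a(T)$ for every $t$. Taking the motion of $t_2$ into account, we obtain
\[
\dot\theta=\Big(\frac ab\Big)'(t_2+)+\frac{y_2\,\Omega(t_2)}{b_2^2}=\frac{h\,a'(t_2)}{b_2^2}+\frac{\nu y_2}{b_2^2}\;h\int_{t_2}^T\frac{xb^2}{y}\,ds .
\]
Since $h=(1-\sigma_2m)b_2$ and $a'(t_2)=(x_2-m)b_2$, this is \eqref{eq:thetadot}.

\paragraph{Proof of \eqref{eq:mdot}.} Differentiate the identity $\int_{t_1}^{t_2}(x-m)/y\,ds=0$ with $\eta$ fixed. By \eqref{eq:uv},
\[
-K\dot m=\frac{m-x_2}{y_2}+\frac{x_1-m}{y_1}+\delta y_1\Sigma,\qquad\Sigma=\int_{t_1}^{t_2}\Big(\frac xy+\sigma_1xI+\frac{(x-m)(yI)'}{y^2}\Big)ds .
\]
We have $(yI)'/y^2=x/y^2-I\,(1/y)'$, and integration by parts gives
\[
-\int_{t_1}^{t_2}(x-m)\,I\,\Big(\frac1y\Big)'ds=\frac{mK(m-x_2)}{y_2}+\int_{t_1}^{t_2}\Big(\frac{x(x-m)}{y^2}-\sigma_1xI\Big)ds .
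\]
Using $x(x-m)=(x-m)^2+m(x-m)$, we get
\[
\Sigma=mK+2\int_{t_1}^{t_2}\frac{x(x-m)}{y^2}\,ds+\frac{mK(m-x_2)}{y_2}=M-\frac{mK(m-x_2)}{y_1}.
\]
By \eqref{eq:K}, $K(\sigma_2m-1)=\delta mK+1/y_1-1/y_2$. Multiply this by $m-x_2$ and add it to the expression for $-K\dot m$. The result is
\[
K\big[(\sigma_2m-1)(m-x_2)-\dot m\big]=\frac{x_1-x_2}{y_1}+\delta y_1M,
\]
which is \eqref{eq:mdot}.

\paragraph{The derivative of $A$ and proof of \eqref{eq:Bdot}.} Let $t_2=T$ be fixed, and put
\[
E(s)=\frac{y(T)}{y(s)}=\exp\int_s^T(\sigma_1x-1),
\]
so that $A=\int_t^TxE\,ds$. By \eqref{eq:uv},
\[
\dot x=-\delta y_1x\beta<0,\qquad \dot E(s)=-\delta y_1\sigma_1E(s)\int_s^Tx\beta\le0 .
\]
Fubini's theorem and the identity $\int_t^sxE=E(s)y(s)I(s)$ now give
\begin{equation}\label{eq:Adot}
-\dot A=B_1+B_2,\qquad B_1=x_1E(t)>0,\qquad B_2=\delta y_1\int_t^TxE\beta^2\,ds\ge0 .
\end{equation}
In $B_1$, the factor $x_1$ decreases with $t$, and the total derivative of $E(t)$ is $(1-\sigma_1x_1)E(t)+\dot E(t)$. This gives the first inequality in \eqref{eq:Bdot}.

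For the second, note that $y(s)I(s)$ is the function $A$ with $T$ replaced by $s$. It decreases with $t$ by \eqref{eq:Adot}, so $\dot\beta\le0$. Thus the integrand of $B_2$ is positive and nonincreasing in $t$, and the interval of integration shrinks as $t$ grows. Therefore $\dot B_2\le(\dot y_1/y_1)B_2=gB_2$.

\end{document}
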